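# The optimal speedup of global search on random cost functions of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many evaluations of a cost function are needed to do as well as the best of $M$ random samples? For random polynomials on $\{-1,1\}^N$, Isomura argued that biased crossover needs about $\sqrt M$. This work determines the optimum over all classical adaptive schemes, to leading order in the exponent, for polynomials of growing degree $K$ with independent, identically distributed Gaussian coefficients. Let $\kappa=\min(K/N,1/2)$ and let $h$ be the binary entropy. Matching $M=e^{Nh(\gamma)}$ samples takes $e^{(1+o(1))Nh(\lambda)}$ evaluations, where
$$\lambda(1-\lambda)=4\kappa(1-\kappa)\,\gamma(1-\gamma).$$
This holds if $M\le2^{(1-c)N}$ for a fixed $c>0$ and $Nh(\lambda)\gg\log K\log N$. One generation of biased crossover, followed by linear prediction, attains the optimum. For $K$ proportional to $N$ and $\log^2N\ll\log M\ll N$, the cost is $M^{4\kappa(1-\kappa)+o(1)}$, so quadratic speedup ends at $\kappa\approx0.146$. For $\sqrt N\log^2N\ll\log M\ll N$, we also find the optimal exponent for every limiting distribution of variance over degrees between $cN$ and $(1-c)N$. The results count evaluations and do not restrict computation between them.

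## INTRODUCTION

Averaged over all cost functions, no search scheme improves on random sampling [1]. Any gain must therefore come from structure. A natural way to measure the gain is to ask for the number $T$ of evaluations with which a scheme matches the best of $M$ random samples.

Isomura [2] proposed that, for polynomials on a binary state space, the difficulty of search is governed by the balance between low and high degrees. His approximate analysis, supported by simulations, gives $T\approx\sqrt M$ for one generation of selection and biased crossover. This is the order achieved by Grover's algorithm [3]. He also argued that the scheme is optimal within a family of crossover rules.

Three questions remain. What is the best speedup over all schemes? How does it depend on the degrees? Can biased crossover attain it? A polynomial of fixed degree $K$ is determined by $O(N^K)$ evaluations, so for larger budgets these questions concern growing degree.

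Bounds valid for all schemes are the subject of black-box complexity [4,5]. For Gaussian cost functions, the bandit literature bounds the regret in terms of information gain or smoothness [6,7]. Such bounds lose at least constant factors in the cost. This loses the exponent of the speedup, because the best of $M$ samples has cost about $-\sqrt{2\log M}$. Sharp algorithmic thresholds are known for hierarchical Gaussian landscapes [8] and for Lipschitz algorithms on spin glasses [9]. The number of states at which $T$ evaluations determine a polynomial *exactly* is also well studied [10,11]. A search scheme, however, can profit from approximate predictions.

This work answers the three questions for Gaussian coefficients, in the ranges stated in the abstract. The main step is a sharp bound on the number of states whose costs can be even weakly predicted from $T$ evaluations. A second bound, needed when several degrees are mixed, limits what can be gained by first selecting states with the help of the lower degrees.

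Several tools are borrowed. The first bound is an analogue of the entropy inequality of Wyner and Ziv [12], and uses a tensorisation argument of King [13]. The second uses a comparison with erasure of the kind studied in [14,15], and a Chebyshev filter as in [16]. Screening offspring with a predictor is standard in surrogate-assisted evolution [17].

## RESULTS

### Overview of the cost functions

Let $X=\{-1,1\}^N$ and $x_J=\prod_{i\in J}x_i$. For $2\le K\le N$, consider
$$L(x)=\frac1{\sqrt n}\sum_{1\le|J|\le K}a_Jx_J,\qquad n=\sum_{k=1}^K\binom Nk,\tag{1}$$
where the $a_J$ are independent standard Gaussian variables. This is the ensemble simulated in [2]. We also use the homogeneous polynomials and parameters
$$L_k(x)=\binom Nk^{-1/2}\sum_{|J|=k}a_Jx_J,\qquad \eta_k=4\frac kN\Big(1-\frac kN\Big).$$

A *scheme* evaluates $L$ at no more than $T$ states and outputs a state $\hat x$. It knows the distribution of $L$, may be randomised and adaptive, and has unlimited memory and computation. Gradient descent, genetic algorithms and their combinations are all schemes. A scheme *matches $M$ samples* if $L(\hat x)$ is at most the minimum of $L$ over $M$ independent uniform states, drawn independently of $L$ and of the scheme.

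Logarithms are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$. Limits are taken as $N\to\infty$, and $a\ll b$ means $a/b\to0$. Probabilities include the randomness of $L$. All proofs are in the Methods section.

***Lemma 1 (minimum cost over a set).*** *Let $B\subseteq X$ be independent of $L$. If $K\to\infty$ and $\log|B|\gg(N/K)\log K$, then*
$$\min_BL=-(1+o(1))\sqrt{2\log|B|}$$
*with probability tending to one. The same holds for a unit-variance linear combination of the $L_k$ whose $\eta_k$ are bounded away from zero, provided that $\log|B|\gg\log N$.*

For $M=o(2^N)$, a list of $M$ samples has $o(M)$ repetitions with high probability. Under the conditions of the lemma, the cost to be matched is thus $-(1+o(1))\sqrt{2\log M}$.

### Computational efficiency of arbitrary search algorithms

Write a unit-variance Gaussian cost as $G(x)=\langle a,\psi_x\rangle$, with $a$ standard Gaussian and $\|\psi_x\|=1$. Evaluations reveal the projection $Pa$ of $a$ onto the span of the evaluated vectors. They therefore explain a fraction $\|P\psi_x\|^2$ of the variance at $x$. We call $x$ *$\varepsilon$-visible* if this fraction is at least $\varepsilon$.

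In the next lemma, an evaluation may also return further linear functions of $a$ attached to the evaluated state. In that case $P$ projects onto everything revealed.

***Lemma 2 (limit of adaptivity).*** *Fix $A\subseteq X$, $0<\varepsilon\le1$ and $b>0$. Suppose that no $T$ evaluations make more than $V$ states of $A$ $\varepsilon$-visible. For any scheme with $T$ evaluations, the probability that it evaluates some $x\in A$ with $G(x)\le-b-\sqrt{2\varepsilon N}$ is at most $Ve^{-b^2/2}+(2/e)^N$.*

It remains to count visible states. Put $\kappa=\min(K/N,1/2)$ and $\eta=4\kappa(1-\kappa)$. Define $g$ on $[0,\log2]$ by
$$g(h(\gamma))=h(\lambda),\qquad\lambda(1-\lambda)=\eta\,\gamma(1-\gamma),\qquad\gamma,\lambda\in[0,\tfrac12].\tag{2}$$

***Lemma 3 (number of visible states).*** *Suppose that $T$ evaluations of the cost function (1) make $V\ge1$ states $\varepsilon$-visible. Then, for $0<\delta<1$,*
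$$(1-\delta)\,N\,g\Big(\frac{\log V}N\Big)\le\log T+1+\Big(1+\frac{\log N}\delta\Big)\log\frac{\sqrt{8K}}\varepsilon.\tag{3}$$

The function $g$ compares two entropies. One counts the states in a set. The other counts the dimensions that their vectors $\psi_x$ effectively occupy.

### Computational efficiency of the optimal search algorithm

Take the parents $(1,\dots,1)$ and $(-1,\dots,-1)$. Crossover at rate $\gamma$ copies each coordinate from the second parent independently with probability $\gamma$. Denote the offspring distribution by $\mu_\gamma$. There are about $e^{Nh(\gamma)}$ typical offspring, but their costs have only about $e^{Nh(\lambda)}$ significant degrees of freedom. The next lemma shows that this many evaluations suffice to predict them.

***Lemma 4 (prediction of offspring costs).*** *Let $\mu$ be a distribution on $X$. Let $L=G+G'$ have unit variance, where $G$ and $G'$ are independent centred Gaussian fields with covariance operators $C$ and $C'$ on $L^2(\mu)$. Suppose that the eigenvalues of $C$ beyond the $R$ largest sum to at most $\beta$, and that the $2R$ largest eigenvalues of $C'$ sum to at most $\beta$. Then $\lceil R/\beta\rceil$ evaluations of $L$ at independent samples from $\mu$ give a linear predictor $\hat G$ with*
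$$\mathrm E\big(\hat G(y)-G(y)\big)^2\le7\beta\qquad(y\sim\mu).$$
*Each evaluation may carry independent centred Gaussian noise of variance at most one.*

The *crossover scheme* evaluates a sample of offspring and predicts the costs of a larger set of offspring. It outputs the one with the lowest prediction.

***Theorem 1 (optimal speedup).*** *Fix $c,\delta\in(0,1)$. Let $L$ be given by (1), let $M\le2^{(1-c)N}$, and put*
$$\Gamma=N\,g\Big(\frac{\log M}N\Big).$$
*Suppose that $\Gamma\gg\log K\log N$.*

*(a) Every scheme with at most $e^{(1-\delta)\Gamma}$ evaluations matches $M$ samples with probability tending to zero.*

*(b) The crossover scheme, with at most $e^{(1+\delta)\Gamma}$ non-adaptive evaluations, matches $M$ samples with probability tending to one. This remains true under the noise allowed in Lemma 4.*

The condition on $\Gamma$ holds whenever $\log M$ is proportional to $N$ and $K\to\infty$, however slowly. It also holds whenever $K$ is proportional to $N$ and $\log M\gg\log^2N$.

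For fixed $\kappa>0$, the optimal number of evaluations is $M^{g(m)/m+o(1)}$, where $m=(\log M)/N$. The function $g$ is convex, so this exponent is nondecreasing in $m$. Its limits are
$$4\kappa(1-\kappa)\quad(m\to0),\qquad\frac{h(\kappa)}{\log2}\quad(m\to\log2).\tag{4}$$
Within the range of the theorem, there are therefore three regimes.

- Below the root $\kappa\approx0.110$ of $h(\kappa)=\frac12\log2$, the speedup is better than quadratic for every $M$.
- Above $\kappa=(1-2^{-1/2})/2\approx0.146$, no scheme achieves a quadratic speedup.
- Between these values, a quadratic speedup is possible only up to a critical value of $m$.

### Application to arbitrary mixtures of degrees

In (1), almost all the variance lies near one degree. We now let different degrees compete:
$$L=\sum_k\sqrt{w_k}\,L_k,\qquad w_k\ge0,\qquad\sum_kw_k=1.\tag{5}$$
Let $\nu_N$ be the probability measure that gives mass $w_k$ to $\eta_k$. Assume that the $\nu_N$ are supported in $[\eta_0,1]$ for a fixed $\eta_0>0$, and converge weakly to a measure $\nu$. For $0<\theta\le1$ and $0\le W\le1$, define
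$$\sigma(\theta,W)=\max_{0\le b\le1}\Big(\sqrt{W(\theta^{-1}-b)}+\sqrt{(1-W)b}\Big)^2,\qquad\sigma_\nu=\sup_{0<\theta\le1}\sigma\big(\theta,\nu([0,\theta])\big).\tag{6}$$

This formula describes two rounds of selection. The first round predicts the degrees with $\eta_k\le\theta$ on about $T^{1/\theta}$ offspring. The second evaluates the most promising offspring, and thereby selects on the remaining degrees.

One might hope to do better by predicting the higher degrees as well, on the survivors of the first round. The next lemma limits this possibility.

***Lemma 5 (visible states after selection).*** *Fix $\theta\in(0,1)$. Let $\sqrt N\log^2N\ll\tau\le N$ and $0\le\alpha=O(\tau)$. Let $G$ be a unit-variance linear combination of the $L_k$ with $\eta_k\ge\eta_0$, and put $A=\{x:G(x)\le-\sqrt{2\alpha}\}$. If $\alpha=0$, one may instead take $A=X$.*

*With probability tending to one, the following holds simultaneously for every $k$ with $\eta_k\ge\theta$ and every choice of at most $e^\tau$ evaluations of $L_k$. The number of $(1/N)$-visible states in $A$ is at most*
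$$\exp\big(\max\{\tau,\ \tau/\theta-\alpha\}+o(\tau)\big).$$

***Theorem 2 (optimal speedup for mixed degrees).*** *Let $L$ be given by (5), with the above assumptions on $\nu_N$. Let $\sqrt N\log^2N\ll\log M\ll N$, and fix $\delta\in(0,1)$.*

*(a) Every scheme with at most $M^{(1-\delta)/\sigma_\nu}$ evaluations matches $M$ samples with probability tending to zero.*

*(b) A scheme with at most $M^{(1+\delta)/\sigma_\nu}$ evaluations, made in at most two rounds, matches $M$ samples with probability tending to one.*

For example, suppose that half of the variance has $\eta_k\to1/10$ and half has $\eta_k\to1$. Then $\sigma_\nu=8$, and the optimal cost is $M^{1/8+o(1)}$. In general, $\sigma_\nu=1$ exactly when $\nu$ is concentrated at $1$, that is, when almost all the variance lies at degrees $N/2+o(N)$.

## DISCUSSION

For the Gaussian cost functions studied here, the theorems confirm two ideas of [2]. The distribution of degrees determines the achievable speedup, and offspring drawn from a biased product distribution suffice to attain it. In Theorem 1, neither gradient descent nor further generations can improve the exponent.

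The speedup is not quadratic in general. Under the hypotheses of Theorem 1, it exceeds every fixed power when $K=o(N)$, and it disappears at $K=N/2$. For $\kappa<0.110$, the classical scheme uses fewer evaluations than Grover search over the $M$ samples.

The mechanism also differs from that of [2]. The gain comes from predicting the costs of unevaluated offspring, and the quality of the parents plays no role. With complementary parents, crossover can equally be viewed as mutation of one parent.

The results have limits. Our schemes examine at least $M$ predicted costs, so they save evaluations and give no speedup in running time. The benchmark is random sampling, although the lower bounds cover every classical scheme. Fixed degrees lie outside both theorems. We have not determined the optimum for mixed degrees when $\log M$ is proportional to $N$, or the optimum for quantum schemes.

## METHODS

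### Properties of the entropy function

Let $F(u)=h\big((1-\sqrt{1-u})/2\big)$, so that $g(F(u))=F(\eta u)$. Differentiation, followed by the substitution $e^z=t^2/(1-t^2)$, gives
$$F'(u)=\frac12\int_0^1\frac{dt}{1-(1-u)t^2}=\frac14\int_{-\infty}^\infty\frac{dz}{\sqrt{1+e^{-z}}\,(1+ue^z)}.$$
Thus $F'$ decreases and $uF'(u)$ increases. The last integrand is jointly log-concave in $(\log u,z)$. Marginals of log-concave functions are log-concave [18], so $\log F'$ is concave in $\log u$. Since $g'(F(u))=\eta F'(\eta u)/F'(u)$, these facts show that
$$g\text{ is convex},\qquad\eta\le g'\le1.\tag{7}$$

If $\sqrt{1-u}=\tanh z$, then $\sqrt uF'(u)=z/(2\sinh z)$, which increases with $u$. Hence $F$ is convex in $\sqrt u$ and concave in $u$. As $F(0)=0$, we have $tF(u)\le F(t^2u)\le t^2F(u)$ for $t\ge1$. Therefore
$$g(tm)\le t^2g(m)\qquad(t\ge1,\ tm\le\log2).\tag{8}$$
As $\gamma\to0$, equation (2) gives $\lambda\sim\eta\gamma$ and $h(\lambda)\sim\eta h(\gamma)$, uniformly for $\eta$ bounded away from zero.

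We also need a typicality estimate. Let $0<\lambda\le1/2$ and $0<\delta<1$. Under $\mu_\lambda$, the $e^{(1-\delta)Nh(\lambda)}$ likeliest states have total probability at most
$$3e^{-\delta^2\lambda N/12}.\tag{9}$$
The same bound holds for all states outside the $e^{(1+\delta)Nh(\lambda)}$ likeliest. Indeed, by Chernoff's bound, the number of negative coordinates is $(1\pm\delta/2)\lambda N$ except with probability $2e^{-\delta^2\lambda N/12}$. Every such state has probability $e^{-(1\pm\delta/2)Nh(\lambda)}$.

### Product representation

Put $\phi_\pm=(\sqrt{1-\kappa},\pm\sqrt\kappa)^{\mathrm T}$ and $\phi_x=\phi_{x_1}\otimes\dots\otimes\phi_{x_N}$. The coordinate of $\phi_x$ indexed by $J$ is $x_J\sqrt{\kappa^{|J|}(1-\kappa)^{N-|J|}}$. For the cost function (1), there is thus a diagonal matrix $D$ with
$$\psi_x=D\phi_x,\qquad\|D\|^2\le\sqrt{8K}.\tag{10}$$
For $K\le N/2$, the norm bound follows from the standard estimate $\binom NK\kappa^K(1-\kappa)^{N-K}\ge(8K)^{-1/2}$. For $K>N/2$, it follows from $2^N/n\le3$. The same representation holds for $L_k$ with $0<k<N$, taking $\kappa=k/N$ and replacing $K$ by $k$.

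For $f:X\to[0,\infty)$, write $\rho_f=\sum_xf(x)\phi_x\phi_x^{\mathrm T}$. On one site, the distribution $(1-\gamma,\gamma)$ gives a matrix of trace one and determinant $\eta\gamma(1-\gamma)$. Its eigenvalues are therefore $1-\lambda$ and $\lambda$.

The covariance operator of the cost on $L^2(\mu_\gamma)$ has the same nonzero eigenvalues as $D\rho_{\mu_\gamma}D$. In decreasing order, these are at most $\|D\|^2$ times the probabilities of $\mu_\lambda$. Hence (9), multiplied by $\|D\|^2$, bounds the corresponding sums of eigenvalues.

### Derivation of Lemma 1

A union bound shows that the minimum is not lower than claimed.

For the converse, let $x,y$ be at Hamming distance $d$. The correlation of $L_k(x)$ and $L_k(y)$ is $\mathrm E(-1)^Z$, where $Z$ is the size of the intersection of a random $k$-set with a fixed $d$-set. This hypergeometric variable is distributed as a sum of independent Bernoulli variables [19]. Since $|1-2t|\le e^{-2t(1-t)}$ for $t\in[0,1]$,
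$$|\mathrm E\,L_k(x)L_k(y)|\le e^{-2\operatorname{Var}Z}\le\exp\big(-\tfrac14\eta_k\min(d,N-d)\big).\tag{11}$$

In (1), all but $o(1)$ of the variance has $\eta_k\ge K/(2N)$. For $K\le N/2$, this is because $\binom N{k-1}\le\frac35\binom Nk$ for $k\le3K/4$, so degrees below $K/2$ are negligible. For $K>N/2$, degrees outside $[N/4,3N/4]$ are negligible.

Fix $\delta>0$. By (11), each state has correlation greater than $\delta$ with only $\exp(O((N/K)\log K))$ states. Greedy selection gives a subset of $B$ of size $|B|^{1-o(1)}$ with pairwise correlations at most $\delta$.

By Slepian's inequality [20], the minimum over this subset is stochastically no larger than if all these correlations were equal to $\delta$. It is therefore at most $-(1-o(1))\sqrt{2(1-\delta)\log|B|}$ with high probability. Now let $\delta\to0$.

If the $\eta_k$ are bounded away from zero, the greedy selection loses only a factor $N^{O(1)}$. ∎

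### Derivation of Lemma 2

Condition on the internal randomness of the scheme. Let $P_t$ be the projection after $t$ evaluations. It is determined by the first $t-1$ answers. By induction, given the first $t$ answers, $(I-P_t)a$ is standard Gaussian on the kernel of $P_t$.

Put $v_t(x)=\|P_t\psi_x\|^2$ and $m_t(x)=\langle P_ta,\psi_x\rangle$. The increments of $m_t(x)$ are conditionally centred Gaussian with variances $v_t(x)-v_{t-1}(x)$. Hence $\exp(-sm_t(x)-s^2v_t(x)/2)$ is a martingale for each real $s$.

Let $t_x$ be the first $t$ with $v_t(x)\ge\varepsilon$, or $T+1$ if there is none. Since $v_t$ is known one step in advance, $t_x-1$ is a stopping time. Optional stopping and Markov's inequality give
$$\Pr\big(m_{t_x-1}(x)\le-\sqrt{2\varepsilon N}\big)\le e^{-N}.$$
The sum of these probabilities over $X$ is at most $(2/e)^N$.

For $t\le T$, the event $t_x=t$ is determined by the first $t-1$ answers. Given those answers, $G(x)-m_{t-1}(x)$ is centred Gaussian with variance at most one. Thus
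$$\sum_{x\in A}\Pr\big(t_x\le T,\ G(x)-m_{t_x-1}(x)\le-b\big)\le e^{-b^2/2}\sum_{x\in A}\Pr(t_x\le T)\le Ve^{-b^2/2}.$$
Every evaluated state has $t_x\le T$, so the lemma follows. ∎

### Derivation of Lemma 3

We may assume $V>1$. Put $m=(\log V)/N$ and
$$p=1+\frac\delta{\log N},\qquad r=1-\frac1p,\qquad b=r(1-\delta)g'(m),\qquad q=\frac1{1-b}.$$
By (7), $0<b<1$. We write $\|\cdot\|_p$ for the Schatten norm of a matrix, and $\|f\|_q=(\sum_xf(x)^q)^{1/q}$.

*One site.* Let $f=(1-\gamma,\gamma)$, and let $\lambda_1,\lambda_2$ be the eigenvalues of $\rho_f$. Then
$$-\log\operatorname{Tr}\rho_f^p\ge\sum_i\lambda_i(1-\lambda_i^{p-1}).$$
If $\lambda_i\ge N^{-2}$, the inequality $1-e^{-t}\ge t(1-t/2)$ gives
$$1-\lambda_i^{p-1}\ge(1-\delta)(p-1)\log(1/\lambda_i).$$
If $\lambda_i<N^{-2}$, then $\lambda_i\log(1/\lambda_i)\le1/N$. Consequently,
$$\log\|\rho_f\|_p\le-r(1-\delta)g(h(\gamma))+r/N.$$
Jensen's inequality gives $\log\|f\|_q\ge-bh(\gamma)$. Bounding $g$ below by its tangent at $m$, we obtain
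$$\|\rho_f\|_p\le\Lambda\|f\|_q,\qquad\log\Lambda=bm-r(1-\delta)g(m)+r/N.\tag{12}$$
By homogeneity, this holds for every nonnegative $f$ on one site.

*Tensorisation.* For positive semidefinite matrices $B_\pm$,
$$\Big\|\sum_\pm\phi_\pm\phi_\pm^{\mathrm T}\otimes B_\pm\Big\|_p\le\Big\|\sum_\pm\|B_\pm\|_p\,\phi_\pm\phi_\pm^{\mathrm T}\Big\|_p.\tag{13}$$
We recall King's argument [13]. By continuity, assume $B_\pm\ne0$. Let $U$ have columns $\|B_\pm\|_p^{1/2}\phi_\pm$, and let $B$ be block diagonal with blocks $B_\pm/\|B_\pm\|_p$. The Lieb–Thirring inequality [21] states that
$$\operatorname{Tr}(YBY^{\mathrm T})^p\le\operatorname{Tr}\big[(Y^{\mathrm T}Y)^pB^p\big]\qquad(B\ge0,\ p\ge1).$$
With $Y=U\otimes I$, the right side equals $\operatorname{Tr}(U^{\mathrm T}U)^p=\operatorname{Tr}(UU^{\mathrm T})^p$. This proves (13).

Equations (12) and (13) give $\|\rho_f\|_p\le\Lambda^N\|f\|_q$ on $N$ sites, by induction on the number of sites.

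*Counting.* Let $f$ be uniform on the visible states, so that $\|f\|_q=e^{-bmN}$. The matrix $DPD$ has rank at most $T$ and operator norm at most $\sqrt{8K}$. Hölder's inequality gives
$$\varepsilon\le\operatorname{Tr}(DPD\rho_f)\le\sqrt{8K}\;T^r\exp\big(-r(1-\delta)Ng(m)+r\big).$$
Taking logarithms and using $1/r=1+(\log N)/\delta$ proves (3). ∎

### Derivation of Lemma 4

Put $\zeta=\beta/R$ and $H=C(C+\zeta I)^{-1}$. Then $0\le H\le I$ and
$$\operatorname{Tr}H^2\le\operatorname{Tr}H\le R+\beta/\zeta=2R.$$
Let $H(y,y')$ be the kernel of $H$ with respect to $\mu$. For $T=\lceil R/\beta\rceil$ samples $y_t$ with noises $\xi_t$, define
$$\hat G(y)=\frac1T\sum_{t=1}^TH(y,y_t)\big(L(y_t)+\xi_t\big).$$
Given $L$ and $y$, the summands are independent with mean $(HL)(y)$. The expected variance of their average is at most $2\operatorname{Tr}H^2/T\le4\beta$. The expected squared bias is
$$\operatorname{Tr}\big[(I-H)^2C\big]+\operatorname{Tr}\big[H^2C'\big]\le(R\zeta+\beta)+\beta=3\beta.$$
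Adding the two terms proves the lemma. ∎

We use the following consequence when $\beta\to0$. Given the sample locations, $\hat G(y)-G(y)$ is centred Gaussian. Call $y$ *reliable* if its variance, computed with unit noise variance, is at most $\sqrt\beta$. Reliability depends only on the sample locations. By Markov's inequality, the reliable states have $\mu$-measure at least $1/2$ with high probability.

Let $B$ be a set of reliable states, chosen using only the sample locations, with $|B|\to\infty$. A union bound gives, with high probability,
$$\max_B|\hat G-G|=o\big(\sqrt{\log|B|}\big).\tag{14}$$

### Derivation of Theorem 1

Define $\gamma\le1/2$ by $Nh(\gamma)=\log M$, and define $\lambda$ by (2). Since $\Gamma\le\max(1,\lambda N)\log(eN)$, the hypothesis gives $\lambda N\gg\log K$. Also $\lambda N\le K$, and $h(\gamma)\ge\gamma\ge\lambda/(8\kappa)$. Therefore
$$K\to\infty,\qquad\log M\gg(N/K)\log K,\tag{15}$$
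and Lemma 1 applies to the benchmark.

*(a)* Let the scheme evaluate its output, at the price of one more evaluation. Take $\varepsilon=1/K$, and apply Lemma 3 with $\delta/4$ in place of $\delta$. For large $N$, the number $V$ of visible states always satisfies
$$Ng\big((\log V)/N\big)\le(1-\delta/2)\Gamma.$$
By (8), $\log V\le(1-\delta/4)\log M$. Lemma 2, with $A=X$, now gives
$$L(\hat x)>-\sqrt{2(1-\delta/8)\log M}-\sqrt{2N/K}$$
with high probability. The last term is $o(\sqrt{\log M})$ by (15), so the benchmark is not matched.

*(b)* Fix a small $\delta'>0$. Choose $\gamma'\le1/2$ with $Nh(\gamma')=(1+2\delta')\log M$. This is possible because $M\le2^{(1-c)N}$. Let $\lambda'\ge\lambda$ correspond to $\gamma'$ under (2). By (8), $Nh(\lambda')\le(1+2\delta')^2\Gamma$.

Apply Lemma 4 with
$$\mu=\mu_{\gamma'},\qquad G=L,\qquad G'=0,\qquad R=\big\lceil e^{(1+\delta')Nh(\lambda')}\big\rceil,\qquad\beta=1/K.$$
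The eigenvalue condition follows from (9), (10) and $\lambda'N\gg\log K$. The number of evaluations is $RK\le e^{(1+\delta)\Gamma}$ if $\delta'$ is small enough.

By (9), any set of $\mu_{\gamma'}$-measure at least $1/2$ has at least $M^{1+\delta'}$ elements. With high probability, we can therefore choose a set $B$ of $\lceil M^{1+\delta'}\rceil$ reliable states. Output the minimiser of $\hat G$ over $B$. By Lemma 1 and (14), its cost is $-(1+o(1))\sqrt{2(1+\delta')\log M}$, which is below the benchmark. ∎

### Derivation of Lemma 5

*Step 1: intersections with half-spaces.* We first show that, with high probability, every subset $U\subseteq X$ cut out by an affine half-space satisfies
$$|A\cap U|\le e^{O(\log^2N)}\max\{1,|U|e^{-\alpha}\}.\tag{16}$$
This is trivial when $\alpha=0$.

By (11), we can colour $X$ with $e^{O(\log^2N)}$ colours so that $G$ has correlation at most $N^{-4}$ between distinct states of one colour. Let $\ell=2N^2$. The sum of $G$ over $\ell$ such states has variance at most $\ell(1+2N^{-2})$. Since $\alpha=O(N)$, the probability that all these states lie in $A$ is at most $(2e^{-\alpha})^\ell$ for large $N$.

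Let $Z$ count the states of a given colour in $A\cap U$. Its $\ell$th factorial moment is at most $(2|U|e^{-\alpha})^\ell$. Hence
$$\Pr\big(Z\ge\ell+4|U|e^{-\alpha}\big)\le2^{-\ell}.$$
There are at most $2^{N^2+1}$ choices of $U$ [22], so a union bound proves (16).

The remaining steps hold for any $A$ satisfying (16). Fix the degree $k$ and the evaluated states, and use the product representation with $\kappa=k/N$. Write $S(\rho)=-\operatorname{Tr}\rho\log\rho$, and let $\mathsf H$ denote Shannon entropy.

*Step 2: visible states occupy few dimensions.* We claim that every probability distribution $f$ on the visible states satisfies
$$S(\rho_f)\le\tau+O(\sqrt N\log^2N).\tag{17}$$
Let $E$ be the range of $DP$, so that $\dim E\le e^\tau$. For visible $x$, the vector $v=DP\psi_x/\|P\psi_x\|^2$ lies in $E$. It satisfies $\langle v,\phi_x\rangle=1$ and, for large $N$, $\|v\|\le N$.

Let $Y_x$ be the sum over sites $i$ of the operators $I-\phi_{x_i}\phi_{x_i}^{\mathrm T}$ acting at site $i$. Its kernel is spanned by $\phi_x$, and its other eigenvalues lie in $[1,N]$. A rescaled Chebyshev polynomial $\chi$ of degree $d=O(\sqrt N\log N)$ has $\chi(0)=1$ and $|\chi|\le N^{-2}$ on $[1,N]$. Hence
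$$\|\chi(Y_x)v-\phi_x\|\le1/N.$$

Let $E'$ be the span of the images of $E$ under all operators acting on at most $d$ sites. This space does not depend on $x$, contains $\chi(Y_x)v$, and has dimension at most $e^\tau(4N)^d$. Thus $\rho_f$ has weight at most $N^{-2}$ outside $E'$. The whole space has dimension $2^N$, so $S(\rho_f)\le\log\dim E'+O(1)$. This proves (17).

*Step 3: comparison with erasure.* Let $J$ contain each site independently with probability $\theta$, and let $x|_J$ be the restriction of $x$ to $J$. We claim that, for $x\sim f$,
$$\mathrm E_J\mathsf H(x|_J)\le S(\rho_f).\tag{18}$$
For positive definite $B_\pm$ of total trace one, put
$$Z_t=\begin{pmatrix}B_+&tB_+^{1/2}B_-^{1/2}\\tB_-^{1/2}B_+^{1/2}&B_-\end{pmatrix},\qquad\Phi(t)=S(Z_t).$$
At $t=\langle\phi_+,\phi_-\rangle$, the matrix $Z_t$ has the same nonzero eigenvalues as $\sum_\pm\phi_\pm\phi_\pm^{\mathrm T}\otimes B_\pm$. Likewise, $\Phi(0)=S(B_+\oplus B_-)$ and $\Phi(1)=S(B_++B_-)$.

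The function $\Phi$ is even. With $Y=Z_1-Z_0$ and $|t|<1$,
$$-\Phi''(t)=\int_0^\infty\operatorname{Tr}\big[Y(Z_t+s)^{-1}Y(Z_t+s)^{-1}\big]\,ds.$$
By a theorem of Lieb [23], this integral is a convex function of the positive definite matrix $Z_t$. Hence $-\Phi''$ is even and convex, and so is nondecreasing on $[0,1)$. Taylor's formula then shows that $(\Phi(0)-\Phi(t))/t^2$ is nondecreasing for $t>0$. Therefore
$$\Phi(t)\ge(1-t^2)\Phi(0)+t^2\Phi(1).$$
By continuity, this also holds for semidefinite $B_\pm$.

In our case $1-t^2=\eta_k$. Replace the two vectors at one site by orthonormal vectors with probability $\eta_k$, and by equal unit vectors otherwise. The inequality says that this does not increase the expected entropy. Doing so at every site leaves the Shannon entropy of a random restriction at rate $\eta_k$. Since $\eta_k\ge\theta$, equation (18) follows.

*Step 4: counting.* Let $A'$ be the set of visible states in $A$, and put $s=\log|A'|$. Fix $\delta>0$ and suppose that $s\ge(1+\delta)\tau$. It suffices to prove
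$$s\le\tau/\theta-\alpha+\delta\tau+o(\tau).\tag{19}$$

Let $x$ be uniform on $A'$. Let $e^{-u(x,J)}$ be the fraction of $A'$ that agrees with $x$ on $J$. By (17) and (18),
$$\mathrm Eu=\mathrm E_J\mathsf H(x|_J)\le\tau+o(\tau).$$
Define
$$\Delta_i=u(x,J\cup\{i\})-u(x,J\setminus\{i\})\ge0,\qquad w=\sum_{i\notin J}\Delta_i.$$
The chain rule gives $\sum_{i\in J}\mathsf H(x_i\mid x|_{J\setminus\{i\}})\le\mathsf H(x|_J)$. Since $\Delta_i$ does not depend on whether $i\in J$, it follows that $\theta\sum_i\mathrm E\Delta_i\le\mathrm Eu$. Hence
$$\mathrm Ew\le(\theta^{-1}-1)\tau+o(\tau).\tag{20}$$

Next we show that $u\le(1+\delta/2)\tau$ with probability $1-o(1)$. Let $A''$ consist of the states of $A'$ with $\mathrm E_Ju(x,J)>(1+\delta/4)\tau$. Suppose that $|A''|\ge|A'|/N$. Defining $u$ with $A''$ in place of $A'$ then lowers it by at most $\log N$. The uniform distribution on $A''$ would thus contradict (17) and (18). So $|A''|<|A'|/N$.

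Each $\Delta_i$ is minus the logarithm of the conditional probability of one bit. Hence $\mathrm E\Delta_i^2\le2\max_{0<t\le1}t\log^2t<2$. The Efron–Stein inequality gives
$$\mathrm E_x\operatorname{Var}_Ju\le\theta(1-\theta)\sum_i\mathrm E\Delta_i^2\le N=o(\tau^2).$$
The bound on $u$ now follows from Chebyshev's inequality.

Finally, condition on $J$ and $x|_J$. Then $x$ is uniform on $e^{s-u}$ states of $A$. Let $\pi$ be the product of its conditional one-site marginals, so that $w=-\log\pi(x)$. Put
$$b=\alpha+s-(1+\delta)\tau\ge\alpha,\qquad U=\{y\in X:\pi(y)\ge e^{-b}\}.$$
Then $|U|\le e^b$. Moreover, $U$ is cut out by a half-space, since a zero marginal can be represented by a sufficiently large coefficient. By (16),
$$\Pr\big(w\le b\mid J,x|_J\big)\le\frac{|A\cap U|}{e^{s-u}}\le e^{u-(1+\delta)\tau+o(\tau)}.$$
Thus $w>b$ with probability $1-o(1)$, and $\mathrm Ew\ge(1-o(1))b$. Comparison with (20) proves (19). All error terms are uniform in $k$ and in the evaluated states. ∎

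### Derivation of Theorem 2

*(a)* Strengthen the scheme so that each evaluation returns every $L_k(x)$ separately, and let it evaluate its output. It then makes at most $e^\tau$ evaluations, with $\tau=(1-\delta)(\log M)/\sigma_\nu+o(1)$.

Fix a small $\delta'>0$. Choose $0<\theta_1<\dots<\theta_{r+1}=1$ with $\theta_1<\eta_0$ and $\theta_{l+1}\le(1+\delta')\theta_l$, such that $\theta_1,\dots,\theta_r$ are not atoms of $\nu$. Group the degrees with $\theta_l<\eta_k\le\theta_{l+1}$. This gives $L=\sum_l\sqrt{\bar w_l}\,G_l$, where the $G_l$ are independent and have unit variance. Coordinates with $\bar w_l=0$ are set to zero below.

Say that $z\in[0,\infty)^r$ is *attained* if $G_l(\hat x)\le-z_l\sqrt{2\tau}$ whenever $z_l>0$. Write $z_{<l}$ for the vector of coordinates with index below $l$, and similarly for other ranges. Define
$$\mathcal Z=\big\{z\ge0:\ \text{for every }l,\ \ \|z_{\ge l}\|^2\le1\ \text{ or }\ \|z\|^2\le1/\theta_l\big\}.$$

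We claim that a fixed $z\notin\mathcal Z$ is attained with probability $o(1)$. Choose $l$ for which both inequalities fail, and put
$$G_-=\sum_{i<l}\frac{z_iG_i}{\|z_{<l}\|},\qquad G_+=\sum_{i\ge l}\frac{z_iG_i}{\|z_{\ge l}\|},\qquad\alpha=\|z_{<l}\|^2\tau.$$
Let $A=\{G_-\le-\sqrt{2\alpha}\}$, or $A=X$ if $z_{<l}=0$. If $z$ is attained, then $\hat x\in A$ and $G_+(\hat x)\le-\|z_{\ge l}\|\sqrt{2\tau}$.

Condition on all coefficients in the groups below $l$. This fixes $A$ and leaves the law of the other coefficients unchanged. The explained variance of $G_+$ is a weighted average of the explained variances of its components $L_k$. A state that is $(1/N)$-visible for $G_+$ is therefore $(1/N)$-visible for some $L_k$ with $\eta_k>\theta_l$. By Lemma 5, with high probability the number of such states in $A$ never exceeds
$$\exp\Big(\tau\max\big\{1,\ \theta_l^{-1}-\|z_{<l}\|^2\big\}+o(\tau)\Big).$$
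The maximum is strictly smaller than $\|z_{\ge l}\|^2$. Lemma 2, with $\varepsilon=1/N$, proves the claim.

The set $\mathcal Z$ lies in the ball of radius $\theta_1^{-1/2}$. Consider the vector with coordinates $\max\{0,-G_l(\hat x)\}/\sqrt{2\tau}$. Truncate its coordinates at $2\theta_1^{-1/2}$, and round them down to a fine fixed grid. The result is attained, so it lies in $\mathcal Z$ with high probability. Since the grid is arbitrary, the distance from the original vector to $\mathcal Z$ tends to zero in probability.

For $z\in\mathcal Z$, let $l$ be the largest index with $\|z\|^2\le1/\theta_l$. Then $\|z_{>l}\|^2\le1$ and $\|z\|^2\le(1+\delta')/\theta_{l+1}$. With $W=\nu_N([0,\theta_{l+1}])$, the Cauchy–Schwarz inequality gives
$$\sum_i\sqrt{\bar w_i}\,z_i\le\sqrt W\,\|z_{\le l}\|+\sqrt{1-W}\,\|z_{>l}\|\le\sqrt{(1+\delta')\,\sigma(\theta_{l+1},W)}.$$
Thus $L(\hat x)\ge-\sqrt{2\tau((1+\delta')\sigma_\nu+o(1))}$ with high probability. For small $\delta'$, this is above the benchmark.

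*(b)* If $\sigma_\nu=1$, random sampling suffices. Otherwise, put $\tau=(1+\delta/2)(\log M)/\sigma_\nu$. The distribution function of $\nu$ is right-continuous. We can therefore choose $\theta<1$, not an atom of $\nu$, such that $W=\nu([0,\theta])>0$ and
$$\tau\,\sigma(\theta,W)\ge(1+\delta/4)\log M.$$
Let $G$ be the part of $L$ with $\eta_k\le\theta$, and put $G'=L-G$. Choose $\gamma\le1/2$ with $Nh(\gamma)=\tau/\theta$. Since $\gamma\to0$, the value $\lambda_k$ given by (2) with $\eta=\eta_k$ satisfies
$$Nh(\lambda_k)=(1+o(1))\,\eta_k\tau/\theta,\qquad\lambda_kN\gg\sqrt N,$$
uniformly over the degrees present.

Let $\delta_N\to0$ slowly enough, and put $R=\lceil e^{(1+\delta_N)\tau}\rceil$. Consider the covariance eigenvalues of each $L_k$ on $L^2(\mu_\gamma)$.

- If $\eta_k\le\theta$, those beyond the $\lfloor R/N\rfloor$ largest sum to $o(1)$, by (9) and (10).
- If $\eta_k\ge(1+3\delta_N)\theta$, the $2R$ largest sum to $o(1)$, by the same estimates.
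- The remaining degrees have total weight $o(1)$, because $\theta$ is not an atom.

Summing over degrees shows that Lemma 4 applies with some $\beta\to0$. We may take $\beta\ge1/N$. A first round of $e^{(1+o(1))\tau}$ evaluations thus gives a reliable set $B$ with $\log|B|=(1-o(1))\tau/\theta$, on which $|\hat G-G|=o(\sqrt\tau)$.

Let $b$ attain the maximum in (6). Split $B$ into $\lceil e^{b\tau}\rceil$ nearly equal groups. By Lemma 1 and Markov's inequality, with high probability at least half of the groups contain a state with
$$G\le-(1-o(1))\sqrt{2W(\theta^{-1}-b)\tau}.\tag{21}$$
Let $B_1$ contain the minimiser of $G$ in each such group. This set is independent of $G'$. By Lemma 1, some state of $B_1$ has
$$G'\le-\sqrt{2(1-W)b\tau}+o(\sqrt\tau).$$
When $(1-W)b=0$, this holds without the lemma. That state has $L\le-(1-o(1))\sqrt{2\tau\sigma(\theta,W)}$, which is below the benchmark.

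It remains to find it. Any state of $B$ whose prediction is at most that of a member of $B_1$ also satisfies (21), with a different $o(1)$. By a first-moment bound, there are at most $e^{(b+o(1))\tau}$ such states with high probability. The second round evaluates the $e^{(1+o(1))\tau}$ states of $B$ with the lowest predictions, which therefore include $B_1$, and outputs the best. The total number of evaluations is at most $M^{(1+\delta)/\sigma_\nu}$ for large $N$. ∎
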